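\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{$\quad\Box$\medskip}

\begin{document}
\title{\bf An adaptive gradient method that reaches the largest generalized tensor eigenpair with probability one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient and power methods for tensor eigenpairs may stop at a local maximum. Yu, Yu, Xu and Song observed numerically that adaptive stepsizes raise the probability of reaching the largest eigenpair. In this paper it is proved that the choice of stepsize alone can raise this probability to one. Their search direction and their monotone line search are kept, and the first trial stepsize is drawn at random. For almost every pair of tensors, and for every starting point that is not an eigenvector, the computed values converge to the largest eigenvalue, linearly in expectation and superlinearly almost surely. Convergence with probability one also holds for a variant that uses no second derivatives. Moreover, a bounded number of admissible gradient steps can reach the largest eigenpair exactly. In contrast, bounded stepsizes, the secant stepsize and exact line search can all be trapped.

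{\bf Keywords:} Symmetric tensor, Largest eigenvalue, Gradient method, Random stepsize, Global optimization.
\end{abstract}

\section{Introduction}

Let $\A=(a_{i_1\cdots i_m})$ be a real symmetric tensor of order $m$ and dimension $n$. For $x\in\R^n$ put
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^T(\A x^{m-1}).
\]
Throughout, $m\ge4$ is even, $n\ge 2$, and $\B$ is a symmetric tensor of the same size with $\B x^m>0$ for $x\ne0$. A {\bf generalized eigenpair} \cite{CPZ} is a real solution of
\[
\A x^{m-1}=\lambda\B x^{m-1},\qquad x\neq0 .
\]
The Z-eigenpairs and H-eigenpairs of \cite{Lim,Qi} are special cases. The unit eigenvectors are the stationary points of
\[
f(x)=\frac{\A x^m}{\B x^m},\qquad x\in\mathbb S^{n-1},
\]
and the largest eigenvalue is $\lmax=\max f$. Since $f$ is homogeneous of degree zero, its gradient $g=g(x)$ is orthogonal to $x$.

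Computing $\lmax$ is NP-hard \cite{HL}. Semidefinite relaxation \cite{CDN} and homotopy continuation \cite{CHZ} address the global problem. The cheaper iterations, such as shifted power methods \cite{KM11,KM14}, subspace projection \cite{HCD} and conjugate gradients \cite{XLL}, aim at a stationary point.

The adaptive gradient (AG) method of Yu, Yu, Xu and Song \cite{YYXS} is of the second kind. It moves from $x$ to
\begin{equation}\label{step}
x(\alpha)=\sqrt{1-\alpha^2\|g\|^2}\;x+\alpha g .
\end{equation}
It allows any stepsize that is {\bf admissible}, by which we mean
\begin{equation}\label{adm}
0<\alpha\le 1/\|g\|,\qquad f(x(\alpha))\ge f(x)+\rho\alpha\|g\|^2 .
\end{equation}
We fix $\rho\in(0,\frac12)$. The implementation in \cite{YYXS} takes $\rho=0.001$, tries the secant stepsize $\|\triangle x\|/\|\triangle g\|$ capped at $1/\|g\|$, and halves it if necessary. The theory there gives $\|g(x_k)\|\to0$ and a local linear rate. The experiments show something more: AG finds $\lmax$ more often than the shifted power method GEAP of \cite{KM14}, although both move in the same direction. This raises the question of how far the stepsize alone can increase that probability.

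We show that it can be increased to one. With a random first trial stepsize, almost every pair $(\A,\B)$ has a constant $q<1$ such that
\[
\Ex\,[\,\lmax-f(x_{k+n^2})\mid x_k\,]\le q\,(\lmax-f(x_k))
\]
from every nonstationary start. Every step follows the exact gradient and increases $f$.

Earlier results on the power of stepsizes have weaker goals than global optimality. Adaptive long steps speed up convergence to stationary points \cite{HJ} and to degenerate minimizers \cite{DDJ}, and random stepsizes were studied on quadratics in \cite{RS}. Many stepsize schedules avoid strict saddle points from almost every start \cite{LSJR,MB}. Large steps escape local minima for certain special classes of functions \cite{MJS}. The stochastic methods known to converge globally put randomness into the position or the direction, as in annealing \cite{GM} and random line search \cite{Zab}. We know of no earlier theorem that obtains global optimality from the stepsize alone.

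Three known ideas are used below. Reciprocal Hessian eigenvalues, taken as stepsizes, terminate the gradient method on a quadratic; this is classical and underlies \cite{Fl}. Helmke and Fuhrmann \cite{HF} treated the shifts of a matrix iteration as controls. The final jump out of a local maximum is the one made by random line search \cite{Zab}. The new point is that, after the linear part of the error has been cancelled, the cubic terms of $f$ recreate all its components at comparable sizes. From such a state, the gradient can be turned into any open cone by admissible steps.

Put $d=n-1$. Let $\kappa_1(x)\le\cdots\le\kappa_d(x)$ be the eigenvalues of the quadratic form $-\nabla^2f(x)$ restricted to $x^\perp$. They are Lipschitz functions on the sphere.

\begin{definition}
The pair $(\A,\B)$ is {\bf regular} if the following hold at every stationary point $x^*$.

{\rm(R1)} The numbers $\kappa_j(x^*)$ are nonzero and distinct.

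{\rm(R2)} The corresponding orthonormal eigenvectors $e_1,\ldots,e_d$ satisfy $\nabla^3f(x^*)[e_i,e_i,e_l]\ne0$ whenever $i\ne l$.
\end{definition}

By (R1), a regular pair has finitely many stationary points. Almost all pairs are regular.

\begin{theorem}\label{generic}
For each $\B$, the tensors $\A$ for which $(\A,\B)$ is not regular lie in a proper algebraic subset of the space of symmetric tensors.
\end{theorem}

\pf Fix a unit vector $x$. Every polynomial of degree at most $m$ in $y\in x^\perp$ equals $\A(x+y)^m$ for some $\A$, and $\B x^m>0$. Hence the linear map that sends $\A$ to the cubic Taylor polynomial of $y\mapsto f(x+y)$ is onto.

Stationarity imposes $d$ linear conditions on this polynomial. The quadratic terms that violate (R1) form a null set. For any other quadratic term, the cubic terms that violate (R2) lie in finitely many hyperplanes. So the tensors for which $x$ is a stationary point violating (R1) or (R2) form a semialgebraic set of codimension at least $d+1$. The set of all such $(x,\A)$ is semialgebraic, and $x$ ranges over a set of dimension $d$. Its projection to the space of tensors therefore has positive codimension, and so does the Zariski closure of that projection \cite[Section 2.8]{BCR}. \epf

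Section 2 shows that the existing stepsize rules can be trapped. Section 3 presents the randomized method and proves the main results. Section 4 gives examples on the role of regularity, and Section 5 concludes.

\section{Existing gradient methods and their traps}

Let $M$ bound $\|g\|$ on the sphere and $\|\nabla^2f\|$ on the shell $\frac12\le\|x\|\le1$. For $0<\alpha\le1/\|g\|$, the segment from $x$ to $x(\alpha)$ lies in this shell, and $g^T(x(\alpha)-x)=\alpha\|g\|^2$. Thus
\begin{equation}\label{basic}
\|x(\alpha)-x\|\le\sqrt2\,\alpha\|g\|,\qquad f(x(\alpha))-f(x)\ge(1-M\alpha)\,\alpha\|g\|^2 .
\end{equation}
In particular, every positive $\alpha\le\alpha_0:=1/(2M)$ is admissible.

\subsection{Bounded and secant stepsizes}

A GEAP step with shift $s$ normalizes the vector $(s+f(x))x+g/m$. If $s+f(x)>0$, it has the form (\ref{step}) with $\alpha\le1/(m(s+f(x)))$. The usual capture argument applies to bounded stepsizes, and also to the rule implemented in \cite{YYXS}.

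\begin{theorem}\label{trap}
Let $x^*$ be a stationary point with $\kappa_1(x^*)>0$, and let the steps $x_{k+1}=x_k(\alpha_k)$ never decrease $f$. Then $f(x_k)\le f(x^*)$ for all $k$ in each of the following cases.

{\rm(a)} The stepsizes have a given upper bound, and $x_0$ is close enough to $x^*$.

{\rm(b)} For $k\ge1$ we have $\alpha_k\le\|x_k-x_{k-1}\|/\|g(x_k)-g(x_{k-1})\|$, and $x_0,x_1$ are close enough to $x^*$.
\end{theorem}

\pf Take a closed cap around $x^*$ on which $x^*$ is the only maximizer. Let $W$ be the part of this cap where $f>f(x^*)-\eta$. As $\eta\to0$, $W$ shrinks to $x^*$. So for small $\eta$, a step from $W$ with bounded stepsize ends in the cap by (\ref{basic}), and hence in $W$. This proves (a). The differential of $g$ at $x^*$ is injective on the tangent space, so the secant ratio is bounded for distinct points of $W$. Now (b) follows by induction. \epf

\subsection{The optimal stepsize}

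The method of \cite{HCD} maximizes $f$ on the whole great circle spanned by $x_k$ and $g(x_k)$. It can be trapped too. Write $x=(u,v,w)$, and take
\[
\A x^4=u^4+v^4+2w^4,\qquad \B x^4=\|x\|^4 .
\]
Then $x^*=(1,0,0)$ is a nondegenerate local maximizer of value $1<\lmax$. On the two great circles with normals $(0,1,\pm1)/\sqrt2$, the only maximizers are $\pm x^*$.

Let $a_k$ be the unit normal of the $k$th circle searched. Exact search makes $g(x_{k+1})$ parallel to $a_k$. Hence, up to sign, $a_k=x_{k+1}\times a_{k+1}$ and $a_{k+2}=x_{k+2}\times a_{k+1}$, so that
\[
\|a_{k+2}-a_k\|\le\|x_{k+2}-x_{k+1}\| .
\]
Start close to $x^*$, with $a_0$ close to one of the two normals. Then $a_1$ is close to the other. While the circles remain close to the two given ones, the iterates remain close to $x^*$, and by (\ref{basic}) they approach it linearly. Their path then has length $O(\|x_0-x^*\|)$, which keeps the circles close. By induction, a nonempty open set of starting points is trapped. The same argument applies to all nearby tensors $\A$, including regular ones.

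\section{Gradient method with random trial stepsizes}

To {\bf take a step with trial stepsize} $\hat\alpha$ means to halve $\hat\alpha$ as few times as needed to obtain an admissible $\alpha$ with $g(x(\alpha))\ne0$, and then to move to $x(\alpha)$. The trial is {\bf accepted} if no halving is needed. For a regular pair, the test $g(x(\alpha))\neq0$ is almost surely irrelevant when the law of $\hat\alpha$ has no atoms. A quotient with zero denominator is read as $0$. Arithmetic is exact, and there is no stopping tolerance.

\medskip
\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 1: Randomized adaptive gradient method}}\\
Given $\A$, $\B$, $\rho\in(0,\frac12)$ and a unit vector $x_0$ with $g(x_0)\neq0$.\\
\textbf{for} $k=0,1,\ldots$ \textbf{do}\\
\textbf{1:} Draw independently a uniform $j\in\{1,\ldots,d\}$, a uniform $\ell\in\{-1,0,1\}$ and a standard normal $\theta$.\\
\textbf{2:} Obtain $x_{k+1}$ by taking a step from $x_k$ with trial stepsize
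\[
\hat\alpha=\Big|\frac1{\kappa_j(x_k)}+\theta\,\|g(x_k)\|^{\ell}\Big| .
\]
\textbf{End for}\\
\noindent\rule{\textwidth}{1pt}

\medskip
Like GEAP, this rule uses an eigenvalue of a Hessian to choose one scalar. Algorithm 2 below does without it. Write $\Delta(x)=\lmax-f(x)$.

\begin{theorem}\label{main}
Let $(\A,\B)$ be regular. There is $q\in(0,1)$, depending only on $\A$, $\B$ and $\rho$, such that for every nonstationary $x_0$ and every $k$, Algorithm 1 satisfies
\begin{equation}\label{rate}
\Ex\,[\,\Delta(x_{k+n^2})\mid x_k\,]\le q\,\Delta(x_k).
\end{equation}
In particular, $f(x_k)\to\lmax$ with probability one.
\end{theorem}

The main task is to bound the expected gain near a stationary point from below, however close the iterate is and however unequal the components of its error are.

\medskip
\noindent{\bf Local coordinates.} Fix a stationary point $x^*$. Put $\kappa_j=\kappa_j(x^*)$ and $K=\mathrm{diag}(\kappa_j)$ in the basis $e_1,\ldots,e_d$. Let $E_j=\mathrm{span}(e_1,\ldots,e_j)$, and let $h$ be the number of negative $\kappa_j$.

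Describe $x$ near $x^*$ by the vector $y\perp x^*$ with $x=(x^*+y)/\|x^*+y\|$. With $F(y)=f(x^*+y)$, homogeneity gives
\[
g(x)=\sqrt{1+\|y\|^2}\,\big(\nabla F(y)-(y^T\nabla F(y))\,x^*\big).
\]
Consequently
\begin{equation}\label{taylor}
f(x)=f(x^*)-\tfrac12y^TKy+O(\|y\|^3),\qquad g(x)=-Ky+O(\|y\|^2).
\end{equation}
Let $\alpha$ range over a compact subset of $(0,\infty)$. By (\ref{step}), the coordinate vector of $x(\alpha)$ is $y+\alpha\nabla F(y)+O(\|y\|^3)$, that is,
\begin{equation}\label{map}
y^+=(I-\alpha K)y+\alpha Q(y)+O(\|y\|^3),\qquad Q(y)_l=\tfrac12\nabla^3f(x^*)[y,y,e_l].
\end{equation}
It follows that
\[
\frac{f(x(\alpha))-f(x)}{\alpha\|g\|^2}=1-\frac\alpha2R(y)+O(\|y\|),\qquad R(y)=\frac{y^TK^3y}{y^TK^2y}.
\]
Since $\rho<\frac12$, for small $y\neq0$ we obtain
\begin{equation}\label{test}
\alpha R(y)\le\tfrac32-\rho\quad\Longrightarrow\quad\alpha\mbox{ is admissible}.
\end{equation}
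Note that $\frac32-\rho>1$, and that $R\le\kappa_j$ on $E_j\setminus\{0\}$.

\medskip
\noindent{\bf Good sequences.} For a bounded Borel function $\chi\ge0$ on the sphere, put
\[
p_N(x)=\Ex\Big[\max_{0\le k\le N}\chi(x_k)\;\Big|\;x_0=x\Big].
\]
Call a sequence $(x^\nu)$ of nonstationary starting points {\bf $N$-good} if $\limsup_\nu p_N(x^\nu)>0$. We use two facts repeatedly.

(G1) A sequence with an $N$-good subsequence is $N'$-good for all $N'\ge N$.

(G2) Suppose that for each large $\nu$ an event, determined by the first $L$ iterations from $x^\nu$, has probability at least $c>0$. Let $S_\nu$ be the set of values of $x_L$ on this event. If every sequence with $\nu$th term in $S_\nu$ is $N$-good, then $(x^\nu)$ is $(N+L)$-good.

To see (G2), use the Markov property to get $p_{N+L}(x^\nu)\ge c\inf_{S_\nu}p_N$, and pick points that attain the infimum within $1/\nu$.

A {\bf local sequence} is one with coordinates $y^\nu\to0$, $y^\nu\ne0$. It has {\bf direction} $v$ if $y^\nu/\|y^\nu\|\to v$. The {\bf index} of $v$ is the least $i$ with $v_i\ne0$, and $v$ is {\bf full} if none of its coordinates is zero. We drop the superscript $\nu$. The symbols $O$, $o$ and $\asymp$ refer to $\nu\to\infty$, and are uniform over the outcomes in the event considered.

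The first lemma removes the components with large $\kappa_j$.

\begin{lemma}\label{sweep}
Let $i\ge h$, and let a local sequence have a direction of index at most $i$. With probability bounded away from zero, $d-i$ iterations lead to points $y'\to0$ such that $y'\ne0$ and $y'_l=O(\|y'\|^2)$ for all $l>i$.
\end{lemma}

\pf Call an iteration a {\it $j$-step} if it draws the index $j$, the exponent $\ell=1$, and $|\theta|\le1$. This has a fixed positive probability. For $j>h$ its trial stepsize is $1/\kappa_j+O(\|y\|)$. Put $P_j=\prod_{l>j}(I-K/\kappa_l)$. This diagonal matrix has range $E_j$.

Take $j$-steps for $j=d,d-1,\ldots,i+1$. Suppose that the point before the $j$-step is $P_jy+O(\|y\|^2)$, as is the case for $j=d$. The assumption on the index gives $\|P_jy\|\asymp\|y\|$ for all $j\ge i$. So the direction of this point lies in $E_j$, and the trial is admissible by (\ref{test}). By (\ref{map}) it leads to $P_{j-1}y+O(\|y\|^2)\neq0$, and it is accepted. The last point is $P_iy+O(\|y\|^2)$. \epf

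The second lemma cancels a dominant component. This is where (R2) enters.

\begin{lemma}\label{cancel}
Let $i>h$, and let a local sequence have the form
\[
y=te_i+z+O(t^2),\qquad t=y_i,\quad z\in E_{i-1},\quad \|z\|=o(|t|).
\]
Along a subsequence, with probability bounded away from zero, two iterations lead to nonzero points tending to $0$, each of whose limit directions is full or has index less than $i$.
\end{lemma}

\pf Let $J\subset(0,1/\kappa_i)$ be a compact interval of positive length, to be chosen. Let the first trial stepsize be some $\beta\in J$. Thanks to the draws with $\ell=0$, this has probability bounded away from zero. Let the second iteration be an $i$-step. We use only that its trial stepsize is
\begin{equation}\label{sigma}
\alpha=\sigma+\theta\|g\|,\qquad|\theta|\le1,\qquad\sigma=1/\kappa_i+O(|t|+\|z\|/|t|),
\end{equation}
where $\sigma$ and $g$ are determined before $\theta$ is drawn. Both steps start from points with limit directions $\pm e_i$, so both trials are admissible by (\ref{test}). Denote the resulting points by $y'$ and $y''$. The estimates below show that they are nonzero, so both trials are accepted. After passing to a subsequence there are two cases.

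{\it Case 1: $\|z\|/t^2\to\infty$.} Take any $J$. By (\ref{map}),
\[
y''=(I-\alpha K)(I-\beta K)(te_i+z)+O(t^2).
\]
By (\ref{sigma}), $\|y''\|=O(\|z\|)$. For $l<i$, the factors $1-\alpha\kappa_l$ and $1-\beta\kappa_l$ are bounded away from zero.So the component of $y''$ in $E_{i-1}$ has norm $\asymp\|z\|$, and every limit direction has index less than $i$.

{\it Case 2: $\|z\|=O(t^2)$.} Along a further subsequence, $y=te_i+t^2(u+o(1))$ with a fixed $u\perp e_i$. Put $b=Q(e_i)$. By (\ref{map}),
\[
s:=y'_i=(1-\beta\kappa_i)t+O(t^2),\qquad
y'_l=t^2\big((1-\beta\kappa_l)u_l+\beta b_l+o(1)\big)\quad(l\ne i).
\]
Apply (\ref{map}) again. For $l\ne i$ it gives $y''_l=t^2(w_l(\beta)+o(1))$, where
\[
w_l(\beta)=\Big(1-\frac{\kappa_l}{\kappa_i}\Big)\big((1-\beta\kappa_l)u_l+\beta b_l\big)+\frac{b_l}{\kappa_i}(1-\beta\kappa_i)^2 .
\]
The coefficient of $\beta^2$ is $\kappa_ib_l$, which is nonzero by (R2). Choose $J$ to avoid the roots of all the $w_l$. Then $|y''_l|\asymp t^2$ for $l\ne i$.

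The remaining coordinate is
\[
y''_i=\big[(1-\sigma\kappa_i)s+\sigma b_is^2\big]-\theta\kappa_i\|g\|s+O(|t|^3).
\]
The bracket is $O(t^2)$ and does not depend on $\theta$, while $\|g\|\,|s|\asymp t^2$. Restrict $\theta$ to $[\frac12,1]$ or to $[-1,-\frac12]$, choosing an interval on which the first two terms do not have opposite signs. Then $|y''_i|\asymp t^2$ as well, and every limit direction is full. \epf

Together, these lemmas reduce an arbitrary approach to $x^*$ to two special ones.

\begin{lemma}\label{reduce}
Suppose that every local sequence whose direction is full or lies in $E_h$ is $N$-good. Then
\[
\liminf_{x\to x^*,\;x\ne x^*}p_{N+d(d+3)/2}(x)>0 .
\]
\end{lemma}

\pf Put $N_i=N+\sum_{l=1}^i(d-l+2)$, so that $N_d=N+d(d+3)/2$. We show by induction on $i$ that a local sequence with a direction of index $i$ is $N_i$-good.

If $i\le h$, apply Lemma \ref{sweep} with $h$ in place of $i$. Any sequence of endpoints has a subsequence with a direction in $E_h$. The claim follows from (G1) and (G2).

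If $i>h$, apply Lemma \ref{sweep} with $i$. By (G2), it is enough to show that any sequence of endpoints is $(N_{i-1}+2)$-good. Pass to a subsequence with a direction $v'$, necessarily in $E_i$. If $v'$ has index less than $i$, the induction hypothesis applies. Otherwise $v'=\pm e_i$, and the subsequence has the form required in Lemma \ref{cancel}. Every sequence of endpoints supplied by that lemma is $N_{i-1}$-good, by assumption or by induction. One more use of (G2) completes the induction.

By (G1), every local sequence is $N_d$-good. In particular, there is none along which $p_{N_d}\to0$. \epf

The last lemma turns a full direction into any other.

\begin{lemma}\label{steer}
Let $h=0$, and let a local sequence have a full direction $v$. Put
\[
\Psi(a)=\prod_{j=1}^d(I-a_jK)\,v,\qquad a^\circ=(1/\kappa_1,\ldots,1/\kappa_d).
\]
Then $\Psi(a^\circ)=0$ and $\Psi'(a^\circ)$ is invertible. There is a closed ball $D$ centered at $a^\circ$ such that, for large $\nu$ and all $a\in D$, the successive stepsizes $a_d,\ldots,a_1$ are admissible and lead to the point $\|y\|(\Psi(a)+o(1))$.
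\end{lemma}

\pf Clearly $\Psi(a^\circ)=0$. The Jacobian there is diagonal, with nonzero entries
\[
-\kappa_jv_j\prod_{l\ne j}(1-\kappa_j/\kappa_l).
\]
For $1\le j\le d$, put $v^{(j)}=\prod_{l>j}(I-a_lK)v$. At $a=a^\circ$ this is a nonzero vector in $E_j$, so $a_jR(v^{(j)})\le1$. On a small ball $D$ we therefore have $v^{(j)}\ne0$ and $a_jR(v^{(j)})<\frac32-\rho$. Now apply (\ref{map}) and (\ref{test}) to each step in turn. \epf

\noindent{\bf Proof of Theorem \ref{main}.} Let $x^*$ be a stationary point with $f(x^*)<\lmax$, and take $\chi=\max\{f-f(x^*),0\}$. Let $U$ be the set of unit vectors $w\perp x^*$ such that
\[
f\big(\sqrt{1-\tau^2}\,x^*+\tau w\big)>f(x^*)\quad\mbox{for some }\tau\in(0,1).
\]
The set $U$ is relatively open. By (\ref{taylor}), it contains all unit vectors of $E_h$. It is nonempty even if $h=0$, because the even function $f$ exceeds $f(x^*)$ somewhere in the open hemisphere centered at $x^*$.

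Firstly, a local sequence with direction $v$ is $1$-good if $w=-Kv/\|Kv\|$ belongs to $U$. Indeed, $g/\|g\|\to w$. Let $\ell=-1$, and let $\theta$ lie in a small interval around a value $\tau$ as above. Then $\hat\alpha\|g\|=\theta+o(1)$, so $f(x(\hat\alpha))-f(x^*)$ stays above a positive constant. The gain required by (\ref{adm}) is at most $\rho\|g\|$, which tends to zero. Hence the trial is almost surely accepted.

In particular, local sequences with a direction in $E_h$ are $1$-good.

Secondly, a local sequence with a full direction is $(d+1)$-good. If $h\ge1$, this follows from Lemma \ref{sweep} with $i=h$, and (G2). If $h=0$, use Lemma \ref{steer}. By the inverse function theorem, $\Psi$ maps the interior of $D$ onto a neighborhood of $0$. So $D$ contains a closed box of positive volume on which
\[
\Psi\neq0,\qquad -K\Psi/\|K\Psi\|\in U .
\]
Thanks to the draws with $\ell=0$, the next $d$ trial stepsizes form a point of this box with probability bounded away from zero. They are all accepted, and every sequence of endpoints is $1$-good by the first claim. Again (G2) applies.

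Now use Lemma \ref{reduce} with $N=d+1$, noting that $d+1+d(d+3)/2\le n^2$. It shows that $p_{n^2}$ is bounded away from zero on a punctured neighborhood of $x^*$. Put
\[
G(x)=\Ex\,[\,f(x_{n^2})-f(x)\mid x_0=x\,].
\]
Since $f(x_k)$ is nondecreasing, $G(x)\ge p_{n^2}(x)-|f(x)-f(x^*)|$. So $G$ is also bounded away from zero on a punctured neighborhood of $x^*$.

Finally, at any nonstationary point, $\hat\alpha\ge1$ with probability at least $\frac13\mathbb P(\theta\ge1)$. On this event, (\ref{basic}) shows that the stepsize used is almost surely at least $\min\{1,\alpha_0/2\}$. Hence $G(x)\ge c_0\|g(x)\|^2$ for a constant $c_0>0$. Near a global maximizer, $\|g\|^2$ and $\Delta$ are comparable by (\ref{taylor}). Outside fixed neighborhoods of the finitely many stationary points, $\|g\|$ is bounded away from zero.

As $\Delta$ is bounded, we conclude that $G\ge c\Delta$ at all nonstationary points, for some $c\in(0,1)$. This is (\ref{rate}) with $q=1-c$. The sequence $\Delta(x_k)$ is nonnegative and nonincreasing, and its mean tends to zero. It therefore tends to zero almost surely. \epf

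For almost every $\A$ the iterates themselves converge. Indeed, $\lmax$ is a convex function of $\A$, so it is differentiable almost everywhere. Where it is differentiable, $x^{\otimes m}/\B x^m$ equals its gradient for every maximizer $x$. The maximizer is then unique up to sign, and $x_k^Tx_{k+1}\ge0$ fixes the sign eventually.

The asymptotic rate along a single run is faster than linear.

\begin{theorem}\label{super}
There is $r>1$, depending only on $n$, with the following property. Under the assumptions of Theorem \ref{main}, almost surely $\Delta(x_k)\le\exp(-r^k)$ for all large $k$.
\end{theorem}

\pf Work near a global maximizer, where $h=0$ and $\Delta\asymp\|y\|^2$. Call $d$ consecutive iterations a {\it sweep} if they are $j$-steps for $j=d,\ldots,1$.

While the trials of a sweep are accepted, the point $y^{(j)}$ reached after $d-j$ of them satisfies $\|y^{(j)}-P_jy\|\le C_0\|y\|^2$. Fix $C_1$ much larger than $C_0$. If $j\ge1$ and $\|y^{(j)}\|>C_1\|y\|^2$, then $y^{(j)}/\|y^{(j)}\|$ is within $C_0/C_1$ of $E_j$. By (\ref{test}), the next trial is then almost surely accepted. Since $P_0=0$, some point of the sweep has norm at most $C_1\|y\|^2$. By monotonicity, a sweep replaces a small value of $\Delta$ by at most $C\Delta^2$.

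Disjoint blocks of $d$ iterations are sweeps independently, with a probability $\pi>0$ that depends only on $n$. By Theorem \ref{main}, $\Delta(x_k)$ is eventually small and $C\Delta(x_k)<\frac12$. From then on, each sweep at least doubles $-\log(C\Delta)$. By the law of large numbers, any $r\in(1,2^{\pi/d})$ will do. \epf

The same lemmas give a deterministic statement, a nonlinear counterpart of finite termination on quadratics. It asserts that the stepsizes exist, not that they are easy to find.

\begin{theorem}\label{finite}
For every regular pair there is an integer $N^*$ such that, from every nonstationary point, some sequence of at most $N^*$ admissible steps ends exactly at an eigenvector for $\lmax$.
\end{theorem}

\pf Let $x^*$ be a global maximizer. Let $Z$ be the semialgebraic set of points from which $d$ admissible steps can reach $x^*$, and let $\chi$ be its indicator function.

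Take a local sequence with a full direction. Shrink the ball $D$ of Lemma \ref{steer} so that the map $a\mapsto a-\Psi'(a^\circ)^{-1}\Psi(a)$ sends $D$ into the concentric ball of half the radius. Write $\|y\|\Psi_\nu(a)$ for the exact endpoint of the $d$ steps. The continuous maps $\Psi_\nu$ converge uniformly to $\Psi$. So for large $\nu$, the map $a\mapsto a-\Psi'(a^\circ)^{-1}\Psi_\nu(a)$ sends $D$ into itself. Brouwer's theorem gives a zero of $\Psi_\nu$, and hence $x^\nu\in Z$.

Thus Lemma \ref{reduce} applies with $N=0$. From every point of a punctured neighborhood of $x^*$, some admissible path reaches $Z$ within $d(d+3)/2$ steps. By (\ref{rate}) and Markov's inequality, there is one $k$, independent of $x_0$, such that $x_k$ lies in such a neighborhood of some global maximizer with positive probability. Concatenate the paths. \epf

Next we remove second derivatives from the method. The following variant uses only gradients at the iterates, random numbers, and the secant ratio of \cite{YYXS}. All the variables $\theta$ are independent standard normals.

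\medskip
\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 2: Randomized secant gradient method}}\\
Given $\A$, $\B$, $\rho\in(0,\frac12)$ and a unit vector $x_0$ with $g(x_0)\neq0$.\\
\textbf{for} each round, choose one of the following uniformly and \textbf{do}\\
\textbf{(a)} Take a step with trial stepsize $|\theta|$.\\
\textbf{(b)} Take a step with trial stepsize $|\theta|/\|g\|$.\\
\textbf{(c)} Take a step with trial stepsize $|\theta'|$, and record the changes $\triangle x$ and $\triangle g$. Then take a step with trial stepsize $\big|\,\|\triangle x\|/\|\triangle g\|+\theta\|g\|\,\big|$.\\
\textbf{(d)} Draw a uniform $L\in\{1,\ldots,d\}$ and put $S=\lceil|\log\|g\||\rceil$. Run through the list of trial stepsizes $|\theta_1|,\ldots,|\theta_L|$ a total of $S$ times.\\
\textbf{End for}\\
\noindent\rule{\textwidth}{1pt}

\begin{theorem}\label{secant}
For every regular pair and every nonstationary $x_0$, Algorithm 2 satisfies $f(x_k)\to\lmax$ with probability one.
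\end{theorem}

\pf The endpoints of the rounds form a Markov chain. We repeat the proof of Theorem \ref{main}, counting rounds instead of iterations and keeping $\chi=\max\{f-f(x^*),0\}$. Rounds (a) and (b) replace the draws with $\ell=0$ and $\ell=-1$. It remains to replace Lemmas \ref{sweep} and \ref{cancel}.

For Lemma \ref{cancel} use a round (c). In its first step, (\ref{taylor}) and (\ref{map}) give
\[
\triangle y=-\beta\kappa_ite_i+O(t^2+\|z\|),\quad \triangle x=\triangle y+O(t^2),\quad\triangle g=-K\triangle y+O(t^2).
\]
So $\sigma=\|\triangle x\|/\|\triangle g\|$ satisfies (\ref{sigma}), and the proof of the lemma applies unchanged.

For Lemma \ref{sweep} we may assume $i<d$. Use a round (d) with the list $\beta_d,\ldots,\beta_{i+1}$, where each $\beta_j$ lies in a small interval around $1/\kappa_j$. Let $a$ and $b$ be the norms of the components of $y$ in $E_i$ and $E_i^\perp$. The given sequence eventually lies in a cone $b\le C_0a$, with $C_0\ge1$.

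For $j\ge i$, the matrix $P_j$ sends the unit vectors of this cone to nonzero vectors of $E_j$. By compactness and (\ref{test}), we can choose the intervals and $\delta>0$ so that a pass through the list is accepted whenever it starts in the cone with $0<\|y\|\le\delta$.

The first $i$ diagonal entries of $\prod_{j>i}(I-\beta_jK)$ are at least $2\eta$, for some $\eta\in(0,1)$. After the intervals are shrunk, the other entries have modulus at most $\eta^2/3$. For small $\delta$, one pass therefore gives
\[
a^+\ge\eta a,\qquad b^+\le\frac{\eta^2}3\,b+Ca^2,\qquad \frac{b^+}{(a^+)^2}\le\frac13\,\frac b{a^2}+\frac C{\eta^2}.
\]
In particular, it preserves the cone when $\delta$ is small.

Consider any sequence of outcomes of this round. Suppose first that the points at which the passes end tend to $0$ uniformly. At the start of the round, $b/a^2\le C_0/a$ and $3^{-S}\le\|g\|\asymp a$. After $S$ passes we get $b=O(a^2)$, which is the conclusion of Lemma \ref{sweep}.

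Otherwise there is $\delta'\in(0,\delta]$ such that, along a subsequence, some pass ends with $\|y\|>\delta'$. The first such pass starts with $\|y\|\asymp\delta'$, and it is accepted. By (\ref{adm}) it raises $f$ by at least a positive constant. As the initial values tend to $f(x^*)$, the sequence of endpoints is $0$-good. Either alternative suffices wherever Lemma \ref{sweep} was used. \epf

These conclusions extend to ordinary gradient ascent with Armijo backtracking.

\begin{theorem}\label{euclid}
Let $f\in C^4(\R^d)$ have compact superlevel sets, and let {\rm(R1)} and {\rm(R2)} hold at its stationary points, with $\kappa_j$ the eigenvalues of $-\nabla^2f$. Take $x(\alpha)=x+\alpha g$, drop the bound $\alpha\le1/\|g\|$, and put $n=d+1$ and $\lmax=\max f$. Then Theorems \ref{main}, \ref{super} and \ref{secant} remain true, with $q$ uniform on each superlevel set.
\end{theorem}

\pf The iterates stay in a compact set. This set contains finitely many stationary points, and on it all stepsizes below some $\alpha_0>0$ are admissible. Formulas (\ref{taylor})--(\ref{test}) hold with $y=x-x^*$. Define $U$ by the condition that $f(x^*+\tau w)>f(x^*)$ for some $\tau>0$. This set is open, contains the unit vectors of $E_h$, and is nonempty unless $x^*$ is a global maximizer. A normal variable falls in any interval around $\tau$ with positive probability. The proofs use nothing else about the sphere. \epf

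\section{Examples}

Two examples show that regularity cannot simply be omitted. In both, $\B x^4=\|x\|^4$.

\medskip
{\it Example 1.} Let $n\ge3$ and $\A x^4=(x^TAx)\|x\|^2$, where the symmetric matrix $A$ has simple eigenvalues. Then $f$ is the Rayleigh quotient of $A$. At the eigenvector for $\lambda_i$, the numbers $\kappa_j$ are the values $2(\lambda_i-\lambda_l)$ with $l\ne i$. So (R1) holds. The third derivatives in (R2) all vanish. A starting point orthogonal to the leading eigenvector remains orthogonal to it under every choice of stepsizes. Thus convergence from every nonstationary start fails for matrices, although it holds for almost all tensors.

\medskip
{\it Example 2.} Here an open set of starting points defeats every admissible stepsize rule. Write $x=(u,v,w)$ and let
\[
\A x^4=w^2(v^2-u^2-w^2).
\]
On the sphere $f=w^2(2v^2-1)$, and $\lmax=\frac18$. The last two components of the gradient are
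\[
g_v=vw^2(6-8v^2),\qquad g_w=w\big(4v^2-2+w^2(2-8v^2)\big).
\]
In the region $|v|\le\frac14$, $|w|\le\frac18$ we have $\|g\|\ge\frac32|w|$, and so
\[
|g_v|\le\tfrac32w^2\le|w|\,\|g\|\le\|g\|^2 .
\]
Let $|v_0|<\frac18$ and $|f(x_0)|<\rho/128$. Then $x_0$ lies in the region. Suppose that $x_0,\ldots,x_k$ do.

Since $\alpha_k\|g\|\le1$, we get $|v_{k+1}|\le|v_k|+|w_k|\le\frac38$. Therefore
\[
f(x_0)\le f(x_{k+1})\le-\tfrac12w_{k+1}^2\le0,
\]
which gives $|w_{k+1}|\le\frac18$. Moreover, (\ref{adm}) yields
\[
|v_{k+1}|\le|v_0|+\sum_{j\le k}\alpha_j\|g(x_j)\|^2\le|v_0|+|f(x_0)|/\rho<\tfrac14 .
\]
By induction, $f(x_k)\le0<\lmax$ for all $k$.

\section{Conclusion}

For almost every pair of tensors, the stepsizes allowed in \cite{YYXS} are enough to reach the largest eigenpair from every nonstationary point, and a simple random rule does so with probability one. Neither a perturbation of the search direction nor a decrease of the objective is needed.

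The results are qualitative in one respect. We give no bound on $1/(1-q)$, and NP-hardness suggests that it must be very large on some instances. The proof also uses exact arithmetic at very small gradients, so no practical advantage over random restarts is claimed. It remains open to find a rule with a good explicit rate, and to decide whether nondegenerate stationary points alone allow $\lmax$ to be reached from almost every start.

\end{document}
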